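# Near-Minimal Constraint Violation Probability for Linear Systems under Conservative Log-Concave and Heavy-Tailed Disturbance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the probability of constraint violation requires a disturbance distribution, which in practice is a conservative guess. We determine which guarantees survive such a guess. We consider linear systems with state feedback, closed convex state constraints, compact convex input sets, and a disturbance model that is independent over time.

For every log-concave model, a convex recursion yields a controller whose violation probability under the model is within a factor $1+\eta$ of the minimum over all causal policies. Suppose instead that the conditional laws of the true disturbance are only dominated by the model in convex order. Then the violation probability of the same controller is at most $O(\eta^{-1}\log\eta^{-1})$ times that minimum, as $\eta\to0$. One tuning gives the factors 1.73 and 400. The factors do not depend on the system, the dimension, the constraints, or the horizon.

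For heavy-tailed models that are convex in the sense of Borell with tail index $k>1$, such as Student distributions, both bounds hold with a large constant depending only on $k$. Domination is necessary, and the constant must diverge as $k\to1$. No claim is made on computational complexity.

## I. Introduction

Every safety guarantee for an uncertain system rests on a description of the uncertainty. Robust model predictive control (MPC) uses a set. Its guarantees carry over to all smaller sets, so a designer in doubt can overestimate the disturbance.

Stochastic MPC uses a distribution, and so does MPC with constraint violation probability minimization (CVPM) [1], [2]. CVPM first finds the inputs with the least violation probability and then optimizes performance among them. Fink, Brüdigam, Wollherr, and Leibold [1] developed it for linear systems with truncated Gaussian disturbances. They replace the truncated law by the untruncated one when optimizing, and they suggest a conservative initial guess when the disturbance bound is unknown. Both steps raise the question of whether a pessimistic model gives a valid guarantee.

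For probabilities this is not automatic. Less noise can mean more risk, and a small loss in each step could accumulate over the horizon. A controller that is almost optimal for the model can even fail with certainty when the true disturbance is smaller (Section V). We show that a suitable controller avoids this for all log-concave models and for a broad class of heavy-tailed ones.

### A. Related Work

The minimal violation probability over feedback policies is given by dynamic programming [3]. For linear systems with convex constraints and log-concave noise, the optimal safety probability is log-concave in the state [4], by Prékopa's theorem [5]. To compare two disturbance laws by Jensen's inequality, however, one needs concavity. For Gaussian noise, Ehrhard's inequality [8] supplies it wherever the safety probability exceeds $1/2$. This already fails for uniform noise. For heavy-tailed noise, the safety probability need not even be quasi-concave.

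Controllers for whole classes of distributions are usually certified by concentration inequalities. Examples are sub-Gaussian MPC [9], [10] and martingale bounds for barrier functions [11]. These bounds are not compared with the smallest violation probability that feedback can achieve.

In probability theory, Pinelis [12] and Bentkus [13] convert comparisons of convex moments into tail comparisons for scalar variables and martingales. Nayar and Tkocz [14] compare tails of Euclidean norms. Van Handel [15] shows that every sub-Gaussian vector is dominated in convex order by a universal multiple of a Gaussian vector. None of these results involves a controller.

We use several existing ideas. Our recursion has the form of an implicit certainty equivalent [18], or a shortfall risk [19] with a level-dependent loss. The convex majorants in Appendix C are scaled approximations of joint chance constraints [16], [17], which we combine with Grünbaum's centroid inequality [20].

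### B. Contribution and Structure

We construct a convex *risk index* and an associated CVPM input set. The index tracks the minimal closed-loop violation probability. Once capped, it is a supermartingale under every disturbance that the model dominates. The main new step is a loss that is risk-averse at low risk and risk-seeking at high risk, yet preserves convexity of the recursion.

For the models considered, this gives an exact characterization. A model bounds the minimal violation probability of another disturbance law up to a constant factor, for all systems, if and only if it dominates that law in convex order.

Section II states the problem and Section III the method. Section IV contains the theorems, and Section V gives analytical examples. Sections VI and VII discuss and conclude. The lemmas are proved in the appendices.

### C. Notation

We write $z_+=\max\{z,0\}$ and $z\wedge a=\min\{z,a\}$. Convex functions may take the value $+\infty$. A function is *closed* if it is lower semicontinuous.

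For laws with finite mean, $\nu\preceq\mu$ denotes the convex order: $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for all convex $\varphi:\mathbb R^n\to\mathbb R$. By monotone convergence, it suffices to test maxima of finitely many affine functions.

## II. Problem Setup

### A. System Dynamics

The system is
$$x_{t+1}=A_tx_t+B_tu_t+G_tw_t=:f_t(x_t,u_t,w_t),\qquad t=0,\dots,N-1, \tag{1}$$
with a given $x_0$ and a measured state. The matrices are arbitrary.

**Assumption 1.** The state constraint sets $\mathcal X_0,\dots,\mathcal X_N$ are closed and convex. The input sets $\mathcal U_t$ are nonempty, compact, and convex.

Let $(\mathcal F_t)$ be a filtration such that $w_t$ is $\mathcal F_{t+1}$-measurable. A causal policy chooses an $\mathcal F_t$-measurable input $u_t\in\mathcal U_t$. Its violation probability is
$$P_{\rm viol}=\Pr(x_t\notin\mathcal X_t\text{ for some }t\le N).$$

### B. Disturbance Model

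**Definition 1 (Model Class).** Let $1<k\le\infty$. A probability law belongs to $\mathcal M_k$ if it is a point mass or if, on the affine hull of its support, it has the density
$$V^{-(n+k)}\quad(k<\infty),\qquad e^{-V}\quad(k=\infty).$$
Here $n$ is the dimension of that hull, and $V$ is convex, with $V>0$ when $k<\infty$.

The class $\mathcal M_\infty$ consists of the log-concave laws. It includes Gaussians truncated to convex sets, as in [1]. Multivariate Student laws with $k$ degrees of freedom belong to $\mathcal M_k$.

By Borell's theorem [6], $\mu\in\mathcal M_k$ if and only if
$$\mu((1-\theta)K+\theta L)^{-1/k}\le(1-\theta)\mu(K)^{-1/k}+\theta\mu(L)^{-1/k}$$
for all compact $K,L$ and $\theta\in(0,1)$. For $k=\infty$, replace $\mu^{-1/k}$ by $-\ln\mu$. We use two consequences.

- **(B1)** The classes $\mathcal M_k$ grow as $k$ decreases. Each is closed under affine maps and under conditioning on convex sets.
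- **(B2)** If a scalar $Z$ has its law in $\mathcal M_k$ and $S(z)=\Pr(Z>z)$, then $S^{-1/k}$ is convex. For $k=\infty$, $-\ln S$ is convex. In particular, all laws in $\mathcal M_k$ have a finite mean.

If such a $Z$ is not constant, then $S(Z)$ is uniform on $(0,1)$. Jensen's inequality and (B2) give Grünbaum's bound
$$S(\mathbb EZ)\ge(1-1/k)^k, \tag{2}$$
read as $1/e$ for $k=\infty$.

**Assumption 2.** The model consists of laws $\mu_0,\dots,\mu_{N-1}\in\mathcal M_k$.

**Definition 2 (Dominated Disturbance).** The disturbance *follows the model* if, for every $t$, the conditional law of $w_t$ given $\mathcal F_t$ is $\mu_t$. It is *dominated* if this conditional law is almost surely $\preceq\mu_t$.

A dominated disturbance need not have a density or be independent over time. An adversary may choose its law after seeing the history and the current input.

### C. Problem Statement

Let $p_t(x)=1$ for $x\notin\mathcal X_t$. For $x\in\mathcal X_t$, set
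$$p_N(x)=0,\qquad p_t(x)=\min_{u\in\mathcal U_t}\int p_{t+1}(f_t(x,u,w))\,d\mu_t(w). \tag{3}$$
By Fatou's lemma and compactness, each $p_t$ is closed and the minima exist. The number $\varepsilon^*=p_0(x_0)$ is the minimal violation probability over all causal policies when the disturbance follows the model [3].

**Problem 1.** Using only the model, find a controller with $P_{\rm viol}$ close to $\varepsilon^*$ under the model and $P_{\rm viol}\le C\varepsilon^*$ under every dominated disturbance. The constant $C$ must not depend on the system, the constraints, or the horizon.

The model dominates itself, so no controller can guarantee less than $\varepsilon^*$ for all dominated disturbances.

## III. Method

### A. Risk Index and Input Set

The method uses a loss $D(z,y)$, which compares a future risk level $z\in[0,\infty]$ with a present level $y\in[0,\infty)$. Both losses defined below are continuous and nondecreasing in $z$, with $D(y,y)=0$ and $D(\infty,y)=1$.

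**Definition 3 (Risk Index).** Let $F_t=\infty$ outside $\mathcal X_t$, and let $F_N=0$ on $\mathcal X_N$. For $t<N$ and $x\in\mathcal X_t$, let $F_t(x)$ be the infimum of all $y\ge0$ for which some $u\in\mathcal U_t$ satisfies
$$\int D\big(F_{t+1}(f_t(x,u,w)),\,y\big)\,d\mu_t(w)\le0. \tag{4}$$
The infimum of the empty set is $\infty$.

**Definition 4 (Input Set).** If $F_t(x)<\infty$, then $\mathcal U_t^{\rm cvpm}(x)$ is the set of $u\in\mathcal U_t$ that satisfy (4) with $y=F_t(x)$. Otherwise, $\mathcal U_t^{\rm cvpm}(x)=\mathcal U_t$.

An *index controller* is any causal policy with $u_t\in\mathcal U_t^{\rm cvpm}(x_t)$. As in [1], a secondary cost may decide among these inputs.

### B. Choice of the Loss

*1) Log-concave case.* Choose $0<a\le1/200$ and set
$$D(z,y)=1-e^{-\Lambda(z,y)},\qquad \Lambda(z,y)=z-y+\frac{7a\,(z-y)^2}{z+y+2a}. \tag{5}$$
Without the last term, the recursion would return $F_t=-\ln(1-p_t)$. That term makes $D(\cdot,y)$ locally convex at $z=y$ for $y<6a$, so that the index does not count on benefits from noise while the risk is low. For $y>6a$ the loss is locally concave, which keeps the index comparable to a probability.

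*2) Heavy-tailed case.* By (B1), a finite $k>2$ may be replaced by $2$. We therefore assume $1<k\le2$ and set
$$\rho=\Big(\frac{16}{k-1}\Big)^{1/(k-1)},\qquad a=\frac{(k-1)^2}{576\rho},$$
$$D(z,y)=1-\big(1-\Lambda(z,y)\big)_+^k,\qquad \Lambda(z,y)=\rho\,\frac{(z+a)^2-(y+a)^2}{y+a}. \tag{6}$$

## IV. Properties

In the lemmas, Assumptions 1 and 2 hold. The loss is (5) if $k=\infty$ and (6) otherwise.

### A. Convexity and Feasibility

**Lemma 1.** Each $F_t$ is closed and convex. Each $\mathcal U_t^{\rm cvpm}(x)$ is nonempty, compact, and convex, and an index controller exists.

*Proof.* See Appendix A. ∎

### B. Violation Probability

For the loss (5), define
$$\kappa_a=\frac1{1-10a\ln(23/a)}.$$
Then $1<\kappa_a\le1.73$, and $\kappa_a\to1$ as $a\to0$.

The next lemma shows that the index does not overstate the risk by much, however long the horizon is.

**Lemma 2.** There is an increasing bijection $g:[0,\infty]\to[0,1]$ with $g(F_t)\le p_t$ for all $t$. For the loss (5), $g(z)\ge1-e^{-z/\kappa_a}$. For the loss (6), $g(z)\ge\frac{k-1}{2}az$ on $[0,a]$.

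The following lemma transfers condition (4) from the model to all dominated laws.

**Lemma 3.** Let $\mu\in\mathcal M_k$, $\nu\preceq\mu$, and $y\ge0$. If $F\ge0$ is closed and convex, then
$$\int D(F,y)\,d\mu\le0\quad\Longrightarrow\quad\int(F\wedge a)\,d\nu\le y.$$

*Proofs.* See Appendices B and C. ∎

These lemmas yield the two main results.

**Theorem 1 (Log-Concave Models).** Let Assumptions 1 and 2 hold with $k=\infty$, and let $0<a\le1/200$. Every index controller for the loss (5) satisfies
$$P_{\rm viol}\le\kappa_a\,\varepsilon^*\quad\text{if the disturbance follows the model,} \tag{7}$$
$$P_{\rm viol}\le\frac2a\,\varepsilon^*\quad\text{if the disturbance is dominated.} \tag{8}$$

*Proof.* Let $\tau$ be the first time with $F_t(x_t)=\infty$. Let $Y_t=F_t(x_t)$ for $t<\tau$, and $Y_t=\infty$ from time $\tau$ on. A violation implies $\tau\le N$.

Suppose that the disturbance follows the model. Since $\Lambda(z,y)\ge z-y$, condition (4) gives $\mathbb E[e^{-Y_{t+1}}\mid\mathcal F_t]\ge e^{-Y_t}$. By Lemma 2,
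$$\Pr(\tau>N)\ge\mathbb Ee^{-Y_N}\ge e^{-Y_0}\ge(1-\varepsilon^*)^{\kappa_a}\ge1-\kappa_a\varepsilon^*.$$
This proves (7).

Now let the disturbance be dominated. On $\{t<\tau\}$, apply Lemma 3, conditionally on $\mathcal F_t$, to the function $w\mapsto F_{t+1}(f_t(x_t,u_t,w))$. This function is closed and convex by Lemma 1. It follows that $Y_t\wedge a$ is a supermartingale, so
$$P_{\rm viol}\le\frac{F_0(x_0)\wedge a}{a}. \tag{9}$$
If $\varepsilon^*>a/2$, then (8) is trivial. Otherwise, Lemma 2 gives $F_0(x_0)\le-\kappa_a\ln(1-\varepsilon^*)\le2\varepsilon^*$, and (8) follows from (9). ∎

The choice $a=1/200$ gives the factors 1.73 and 400. For small $\eta$, taking $a$ to be a small multiple of $\eta/\ln(1/\eta)$ gives $1+\eta$ and $O(\eta^{-1}\log\eta^{-1})$.

**Theorem 2 (Heavy-Tailed Models).** Let Assumptions 1 and 2 hold with $1<k\le2$. Take $a$ and the loss from (6), and set $C_k=2/((k-1)a^2)$. Under every dominated disturbance, every index controller satisfies $P_{\rm viol}\le C_k\varepsilon^*$. Moreover, the convex function $F_0$ satisfies
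$$p_0(x)\le\min\{1,F_0(x)/a\}\le C_k\,p_0(x)\qquad\text{for all }x. \tag{10}$$

*Proof.* The derivation of (9) used only Lemmas 1 and 3, so (9) holds here too. Applying it to the model itself gives the left inequality in (10). Lemma 2 gives
$$\tfrac{k-1}{2}\,a\,(F_0\wedge a)\le g(F_0\wedge a)\le p_0,$$
which is the right inequality. Together with (9), it bounds $P_{\rm viol}$. ∎

**Remark 1.** For either loss, Lemma 2 and (9) show that $F_t(x)=0$ exactly when $p_t(x)=0$. Condition (4) then requires $F_{t+1}=0$ almost surely, which is a robust constraint. One recursion thus covers the feedback counterparts of the safe case and the probabilistic case of [1].

### C. Necessity of Domination

Write $\varepsilon^*(\nu)$ for the minimal violation probability under independent disturbances with law $\nu$.

**Theorem 3.** Let $\mu\in\mathcal M_k$ with $1<k\le\infty$, and let $\nu$ have a finite mean.

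1. If $\nu\preceq\mu$, then $\varepsilon^*(\nu)\le C\varepsilon^*(\mu)$ for every problem satisfying Assumption 1. Here $C=400$ for $k=\infty$, and $C=C_{k\wedge2}$ otherwise.
2. If $\nu\not\preceq\mu$, then for every $\eta>0$ there is a time-invariant problem with polytopic constraints such that $\varepsilon^*(\mu)\le\eta$ and $\varepsilon^*(\nu)\ge1-\eta$.
3. No constant below $(1-1/k)^{-k}$, read as $e$ for $k=\infty$, is valid in part 1 for all $\mu\in\mathcal M_k$ and $\nu\preceq\mu$.

*Proof.* Part 1 follows from Theorems 1 and 2.

For part 2, take a maximum $\varphi$ of finitely many affine functions with $\int\varphi\,d\mu<0<\int\varphi\,d\nu$. Use the state $(\xi,\zeta,s,c)$, started at $(0,0,\varphi(0),0)$, with
$$\xi_{t+1}=w_t,\qquad\zeta_{t+1}=\xi_t,\qquad s_{t+1}=u_t,\qquad c_{t+1}=c_t+u_t.$$
Impose the constraints $s\ge\varphi(\zeta)$ and $c\le M$. Any trajectory without violation has $u_t\ge\varphi(\xi_t)$. Hence, for $1\le t\le N$,
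$$R_t:=\varphi(0)+\sum_{j<t-1}\varphi(w_j)\le c_t\le M.$$
The policy $u_t=\varphi(\xi_t)$ satisfies the first constraint and attains $c_t=R_t$.

By the law of large numbers, $R_t\to-\infty$ under $\mu$ and $R_t\to\infty$ under $\nu$. Choose $M\ge0$ with $\Pr_\mu(\sup_tR_t>M)\le\eta/2$. Then choose $N$ with $\Pr_\nu(R_N>M)\ge1-\eta$. Finally, restrict the states and inputs to boxes so large that, under $\mu$, this policy leaves them with probability at most $\eta/2$. The restriction cannot decrease $\varepsilon^*(\nu)$.

For part 3, take $N=1$ and $x_1=w_0$. Let $\mu$ be the Pareto law with $S(z)=z^{-k}$ for $z\ge1$, or the exponential law if $k=\infty$. These laws attain equality in (2). Let $\nu$ be the point mass at the mean of $\mu$, and let $\mathcal X_1=(-\infty,b]$. As $b$ increases to the mean, $\varepsilon^*(\nu)=1$, while $\varepsilon^*(\mu)\to(1-1/k)^k$. ∎

### D. Extension to a Receding Horizon

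Let the system, the model $\mu$, and the sets $\mathcal X,\mathcal U$ be time-invariant. Impose a closed convex terminal set $\mathcal X_N=\mathcal X_{\rm f}\subseteq\mathcal X$.

**Assumption 3.** For each $x\in\mathcal X_{\rm f}$ there is $u\in\mathcal U$ such that $f(x,u,w)\in\mathcal X_{\rm f}$ for $\mu$-almost all $w$.

This is the usual robust invariance condition, intended for models with bounded support.

**Corollary 1.** Let Assumptions 1–3 hold, and apply $u_t\in\mathcal U_0^{\rm cvpm}(x_t)$ at all times $t\ge0$. Then the bounds on $P_{\rm viol}$ in Theorems 1 and 2 hold for the probability that $x_t$ *ever* leaves $\mathcal X$. Here $\varepsilon^*$ is the $N$-step minimum, including the terminal constraint.

*Proof.* Assumption 3 gives $F_{N-1}\le F_N$. The recursion is monotone because $D$ is nondecreasing in $z$, so $F_0\le F_1$. Whenever $F_0(x_t)<\infty$, the applied input therefore satisfies (4) with $y=F_0(x_t)$ and with $F_0$ in place of $F_{t+1}$. The proofs of Theorems 1 and 2 now apply to $F_0(x_t)$ on every finite time interval. ∎

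## V. Examples

### A. Dominated Disturbances

The converter example of [1] has independent Gaussian components, each truncated to $[-0.2,0.2]$. Narrowing the symmetric truncation of a symmetric scalar law decreases it in convex order, and this order is preserved by products. Theorem 1 therefore covers all smaller symmetric bounds at once, even if they vary with the state and the history.

A centered Gaussian model dominates each of its truncations to a symmetric convex set [21]. After multiplication by a universal constant, the standard Gaussian dominates every centered 1-sub-Gaussian law [15].

Any scalar $w$ with mean zero and variance at most one satisfies
$$\mathbb E(w-c)_+=\tfrac12(\mathbb E|w-c|-c)\le\tfrac12\big(\sqrt{1+c^2}-c\big).$$
The centered law with density $\frac12(1+w^2)^{-3/2}$ attains the right side for every $c$, and it lies in $\mathcal M_2$. This one model thus dominates all scalar martingale differences with conditional variance at most one.

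### B. Near-Optimality Alone Is Not Enough

Let $x_{t+1}=u_t+w_t$, with $x_0=0$, $N=2$, and $\mathcal U=[-3,3]$. Let $\mathcal X=[-1+\epsilon,1-\epsilon]$ for a small $\epsilon>0$, and let the model be uniform on $[-1,1]$. Then $\varepsilon^*=2\epsilon-\epsilon^2$.

Consider the policy that applies zero input, except that $u_1=3$ if $|x_1|\le\epsilon^2$. Under the model, it is within a factor $1+\epsilon$ of the minimum. If the true disturbance is uniform on $[-\epsilon^2,\epsilon^2]$, it violates the constraint with probability one.

## VI. Discussion

In robust MPC, a disturbance description is conservative if its set contains the true one. Theorem 3 identifies the counterpart for probability minimization, up to a constant factor: the model must be larger in convex order. A larger support or a larger covariance does not suffice.

For heavy-tailed models, (10) is informative even when the model is exact. Two independent Student disturbances and a small square target already give a safety probability with nonconvex superlevel sets. Nevertheless, for $\epsilon<1$, the convex set $\{F_0\le a\epsilon\}$ contains $\{p_0\le\epsilon/C_k\}$ and is contained in $\{p_0\le\epsilon\}$. This holds in every dimension and for every horizon.

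The results have four limitations.

- The constants are not optimized. For log-concave models, the best constant in Theorem 3 lies between $e$ and 400. Our value $C_2\approx1.7\cdot10^8$ is of theoretical interest only.
- The recursion is convex, but it still requires representing functions of the state and evaluating integrals.
- We do not show that the exact minimizer in (3) obeys a bound like (8) for every log-concave model. Theorem 1 approaches its violation probability at the price of a growing factor in (8).
- Stability is not addressed.

## VII. Conclusion

For linear systems with convex constraints, a log-concave disturbance model need only be an upper bound in convex order. One controller is then nearly as safe as possible under the model and loses at most a factor independent of the problem under every dominated disturbance. Constant-factor guarantees also hold for Borell's convex models with tail index above one, and the domination condition cannot be weakened.

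## Appendix A: Proof of Lemma 1

We use two classical facts about a function $H(v,w)\ge0$ with $w\in\mathbb R^n$, $n\ge1$, that is integrable in $w$.

- If $H$ is log-concave, so is $v\mapsto\int H(v,w)\,dw$ [5].
- If $H^{-1/n}$ is convex, this integral is quasi-concave in $v$ [6], [7].

The function $F_N$ is closed and convex. Assume the same of $F_{t+1}$.

In both (5) and (6), $\Lambda$ is jointly convex, being an affine function plus a quadratic-over-linear one. It is also increasing in $z$. For (5), this holds because $\partial_z\Lambda\ge1-21a>0$. Hence
$$\lambda(x,u,y,w)=\Lambda\big(F_{t+1}(f_t(x,u,w)),y\big)$$
is jointly convex for $y\ge0$.

Let $\mathcal K$ be the set of $(x,u,y)\in\mathcal X_t\times\mathcal U_t\times[0,\infty)$ satisfying (4). We show that $\mathcal K$ is convex. If $\mu_t$ is a point mass, (4) reads $\lambda\le0$, which is convex. Otherwise, we integrate over the affine hull of its support.

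For the loss (5), condition (4) reads $\int e^{-\lambda-V}dw\ge1$, and the first fact applies.

For the loss (6), it reads $\int H\,dw\ge1$ with $H=(1-\lambda)_+^kV^{-(n+k)}$. On the convex set where $H>0$,
$$H^{-1/n}=V^{1+k/n}(1-\lambda)^{-k/n}.$$
The map $(V,h)\mapsto V^{1+k/n}h^{-k/n}$ is the perspective of a convex power. It is convex, increasing in $V$, and decreasing in $h$. Thus $H^{-1/n}$ is convex, and the second fact applies.

The integrand in (4) is lower semicontinuous in $(x,u,y)$ and bounded below by $D(0,y)$. By Fatou's lemma, $\mathcal K$ is closed. Since $\mathcal U_t$ is compact, $F_t$ is closed and convex, and the infimum defining it is attained when finite.

The input sets are therefore nonempty, compact, and convex. Their graph is Borel with compact sections, so it has a Borel selection, which defines an index controller. ∎

## Appendix B: Proof of Lemma 2

We construct an increasing bijection $g$ with the stated lower bound, and a function $c(y)>0$, such that
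$$D(z,y)\le c(y)\big(g(z)-g(y)\big). \tag{11}$$
By continuity, it is enough to check (11) for finite $z$.

Inequality (11) implies the lemma by backward induction. Indeed, $g(F_N)=p_N$. Suppose $g(F_{t+1})\le p_{t+1}$. If $p_t(x)=1$, there is nothing to prove. Otherwise, take a minimizer $u$ in (3) and set $y=g^{-1}(p_t(x))$. By (11), the integral in (4) is at most $c(y)(p_t(x)-g(y))=0$. Hence $F_t(x)\le y$.

### 1) Log-Concave Case

Let $g=1-e^{-\ell}$, where $\ell(0)=0$ and
$$\ell'(z)=1-28a-10a\ln\Big(1+\frac4{3(z+a)}\Big).$$
Since $e^{2.8}(a+4/3)\le23$, we have
$$\tfrac12\le1/\kappa_a\le\ell'\le1-28a.$$
This gives the stated lower bound on $g$.

Write
$$d=z-y,\qquad s=z+y+2a,\qquad\Delta=\ell(z)-\ell(y),\qquad\beta=1/\ell'(y)\ge1+28a.$$
The function $\ell''(z)=40a/\big((z+a)(3(z+a)+4)\big)$ is convex and decreasing. Moreover, $y+d/3+a\le2s/3$. Taylor's formula and Jensen's inequality give
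$$\Delta-\ell'(y)d=d^2\!\int_0^1(1-\theta)\ell''(y+\theta d)\,d\theta\ge\frac{d^2}2\ell''(y+d/3)\ge\frac{15a\,d^2}{s(s+2)}. \tag{12}$$

Next, set $Q(\Delta)=1+\beta(e^{-\Delta}-1)$. We claim that
$$Q(\Delta)\le\exp\Big(-\beta\Delta-(\beta-1)\frac{\Delta^2}{2+|\Delta|}\Big). \tag{13}$$
Only the interval where $Q>0$ matters, and it contains $0$. There, the function $W=-\ln Q-\beta\Delta$ satisfies $W(0)=0$ and
$$W'(\Delta)=\beta(\beta-1)(1-e^{-\Delta})/Q(\Delta).$$
This derivative has the sign of $\Delta$. Since $Q\le\beta e^{-\Delta}$, its modulus is at least $(\beta-1)|e^\Delta-1|$. Therefore
$$W\ge(\beta-1)(e^\Delta-1-\Delta)\ge(\beta-1)\frac{\Delta^2}{2+|\Delta|}.$$
For $\Delta<0$, the last step uses $e^{-r}\ge(2-r)/(2+r)$ for $r\ge0$. This proves (13).

Finally, $|d|/2\le|\Delta|\le s$. Together with (12), this yields
$$\beta\Delta+(\beta-1)\frac{\Delta^2}{2+|\Delta|}\ge d+\frac{14a\,d^2}{s(s+2)}+\frac{7a\,d^2}{s+2}=\Lambda(z,y).$$
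By (13), $e^{-\Lambda}\ge Q$, that is, $D\le\beta(1-e^{-\Delta})$. This is (11) with $c(y)=\beta e^{\ell(y)}$.

### 2) Heavy-Tailed Case

Let $\alpha=(k-1)/2$, so that $\alpha\rho^{k-1}=8$. Write $\bar z=z+a$ and $\bar y=y+a$, and define
$$g(z)=1-\Big(\frac{1+a^2}{1+\bar z^2}\Big)^{\alpha}.$$
On $[0,a]$, we have $g'\ge2\alpha a(1+4a^2)^{-3/2}\ge\alpha a$. This gives the stated lower bound.

Set
$$r=\frac{\bar z^2-\bar y^2}{1+\bar y^2},\qquad m=\rho\,\frac{1+\bar y^2}{\bar y},\qquad J(r)=\frac{1-(1+r)^{-\alpha}}\alpha.$$
Then $\Lambda=mr$, $m\ge2\rho\ge1/\alpha$, and $1+r\ge(1+\bar y^2)^{-1}\ge(\rho/m)^2$. Since $\alpha\le1$, we also have $J(r)\ge r/(1+r)$.

For fixed $y$, $J(r)$ is a positive multiple of $g(z)-g(y)$. It thus suffices to prove
$$1-(1-mr)_+^k\le km\,J(r). \tag{14}$$

*Case $r\ge0$.* For $\Lambda\le1$, Taylor's formula gives
$$D\le k\Lambda(1-\alpha\Lambda)\le\frac{k\Lambda}{1+\alpha\Lambda}.$$
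The bound $D\le k\Lambda/(1+\alpha\Lambda)$ extends to $\Lambda>1$ by monotonicity. On the other hand, $kmJ(r)\ge k\Lambda/(1+\Lambda/m)$ and $1/m\le\alpha$. This gives (14).

*Case $r=-\theta$ with $0<\theta\le1/2$.* Here $1+m\theta\le m$, so Taylor's formula gives
$$(1+m\theta)^k-1\ge km\theta\big(1+\alpha\theta m^{k-1}\big)\ge km\theta(1+2\theta)\ge\frac{km\theta}{1-\theta}\ge-kmJ(r).$$

*Case $r=-\theta$ with $\theta>1/2$.* Here $(1+m\theta)^k-1\ge(m\theta)^k\ge m^k/4$. Also,
$$-kmJ(r)\le\frac{km}\alpha\Big(\frac m\rho\Big)^{k-1}=\frac{km^k}8\le\frac{m^k}4.$$
This completes the proof of (14). ∎

## Appendix C: Proof of Lemma 3

The claim is trivial for $y\ge a$, so let $y<a$. Set $\sigma=1$ for the loss (5) and $\sigma=2k\rho$ for the loss (6). The function
$$h(z)=y+D(z,y)/\sigma$$
is bounded and nondecreasing on $[0,\infty]$. It suffices to prove
$$\int(F\wedge a)\,d\nu\le\int h(F)\,d\mu. \tag{15}$$
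We first show that every scalar $Z$ with law in $\mathcal M_k$ satisfies
$$\mathbb Eh(Z_+)\ge(\mathbb EZ)\wedge a. \tag{16}$$
We then deduce (15) by partitioning the disturbance space into convex cells.

### 1) Scalar Inequality, Log-Concave Case

Write $d=z-y$, and note that $z+y+2a\le d+4a$.

If $d\le0$, then $\Lambda\ge d+d^2/2\ge-\ln(1-d)$, so $D\ge d$. If $d\ge0$, then $0\le\Lambda\le(1+7a)d$ and $D\ge\Lambda-\Lambda^2/2$. In both cases,
$$h(z)\ge z+\frac{7a\,d_+^2}{d_++4a}-\frac{(1+7a)^2}2\,d_+^2. \tag{17}$$
In particular, $h\ge h(0)\ge0$, which settles (16) when $\mathbb EZ\le0$.

Let $\mathbb EZ>0$. Choose $\theta\in(0,1]$ such that $Y=\theta Z_+$ has mean $(\mathbb EZ)\wedge a$. The survival function $S$ of $Y$ is log-concave on $[0,\infty)$. Also $S(0)\ge1/e$, by (2) or trivially if $Z$ is constant. Log-concavity gives $S(r+v)S(0)\le S(r)S(v)$ for $r,v\ge0$. Hence
$$\int_r^\infty S(v)\,dv\le S(r)\,\frac{\mathbb EY}{S(0)}\le ea\,S(r).$$
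With $T=(Y-y)_+$, it follows that
$$\mathbb ET^3=6\int_0^\infty r\int_{y+r}^\infty S(v)\,dv\,dr\le6ea\int_0^\infty rS(y+r)\,dr=3ea\,\mathbb ET^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{7a\,T^2}{T+4a}\ge\frac7{3e+4}\,\mathbb ET^2.$$
Now $7/(3e+4)>0.57$, whereas $(1+7a)^2/2<0.54$. Thus (17) gives $\mathbb Eh(Z_+)\ge\mathbb Eh(Y)\ge\mathbb EY$, which is (16).

### 2) Scalar Inequality, Heavy-Tailed Case

Let $\delta=2\sqrt{a/\rho}=(k-1)/(12\rho)$ and $q=k/(k-1)$. The parameters satisfy
$$\sigma\delta\le\frac{k-1}{k+1},\qquad\sigma a\le\frac{(k-1)^2}{144}\le(2q)^{-k}. \tag{18}$$
We claim that
$$h(z)\ge z\quad(0\le z\le\delta),\qquad h(z)\ge1/\sigma\quad(z\ge\delta). \tag{19}$$

Write $d=z-y$, $\bar z=z+a$, and $\bar y=y+a$. Then $\bar y\le2a$ and $\rho\bar y\le1/288$.

If $z\ge\delta$, then $\bar z^2\ge4a/\rho\ge\bar y^2+\bar y/\rho$. Hence $\Lambda\ge1$ and $D=1$, which gives the second part of (19).

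If $z\le\delta$ and $\Lambda\ge1$, then $h(z)\ge1/\sigma\ge z$.

If $\Lambda<1$, then $\bar z\le\bar y+\sqrt{\bar y/\rho}$, so $\rho(\bar z+\bar y)^2\le2\bar y$. Apply the weighted mean inequality $v^k\le(2-k)v+(k-1)v^2$ at $v=1-\Lambda$. Since $2(k-1)\le k$,
$$D\ge k\Lambda-(k-1)\Lambda^2=\sigma d+\frac{\rho d^2}{\bar y}\Big(k-(k-1)\frac{\rho(\bar z+\bar y)^2}{\bar y}\Big)\ge\sigma d.$$
This proves (19).

By (19), inequality (16) holds if $\mathbb EZ\le0$ or if $Z$ is constant. In the remaining cases, let $S$ be the survival function of $Z$, and set $\pi=S(\delta)$. If $\pi=0$, then (19) gives (16). If $\pi\ge\sigma a$, then $\mathbb Eh(Z_+)\ge\pi/\sigma\ge a$.

It remains to treat $0<\pi<\sigma a$. By (2) and (18),
$$S(0)^{-1/k}\le q\le\tfrac12\pi^{-1/k}.$$
Convexity of $S^{-1/k}$ then gives $S(\delta+v)\le\pi(1+v/(2\delta))^{-k}$ for $v\ge0$. Therefore
$$\mathbb E[Z;\,Z>\delta]\le\pi\delta\Big(1+\frac2{k-1}\Big)\le\frac\pi\sigma.$$
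With (19), this yields $\mathbb Eh(Z_+)\ge\mathbb EZ_+$, and (16) follows.

### 3) Reduction to the Scalar Inequality

The distance to the affine hull of the support of $\mu$ is a convex function. Since $\nu\preceq\mu$, the law $\nu$ is concentrated on this hull, and we work there. If the hull is a point, (15) follows from $h(z)\ge z\wedge a$, which is (16) for constant $Z$. Otherwise, $\mu$ has a density.

The function $F$ is an increasing limit of nonnegative maxima of finitely many affine functions. By monotone convergence, it suffices to show that
$$I:=\int\big(\max_iL_i\big)\wedge a\;d\nu\le\int h(F)\,d\mu$$
for affine functions $L_1,\dots,L_m\le F$.

Among the constant functions in this list, keep only the largest. Then lower the constant terms slightly, so that no $L_i-a$ is a positive multiple of another. This changes $I$ by an arbitrarily small amount.

Fix $\gamma\in(0,1)$. For $\theta\in[\gamma,1]^m$, define
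$$\psi_\theta=a+\max_i\theta_i(L_i-a),\qquad\Psi(\theta)=\int\psi_\theta\,d\mu.$$
The function $\psi_\theta$ is convex and at least $(\max_iL_i)\wedge a$. Since $\nu\preceq\mu$, we have $I\le\Psi(\theta)$ for every $\theta$.

The affine functions $\theta_i(L_i-a)$ are distinct. Up to a $\mu$-null set, the space therefore splits into polyhedra $\mathcal C_i$, on which index $i$ is the unique maximizer. By dominated convergence,
$$\partial_i\Psi(\theta)=\int_{\mathcal C_i}(L_i-a)\,d\mu,\qquad\Psi(\theta)=a+\sum_i\theta_i\,\partial_i\Psi(\theta).$$

Choose $\theta$ to minimize $\Psi$ on $[\gamma,1]^m$. Then $\partial_i\Psi<0$ forces $\theta_i=1$, and $\partial_i\Psi>0$ forces $\theta_i=\gamma$. Consequently,
$$I\le a+\sum_i\min\{\partial_i\Psi,0\}+\gamma M,\qquad M=\sum_i\int|L_i-a|\,d\mu.$$

For each cell of positive measure, let $Z_i=L_i(w)$ with $w\sim\mu(\cdot\mid\mathcal C_i)$. By (B1), the law of $Z_i$ lies in $\mathcal M_k$. Using (16) and $(L_i)_+\le F$, we obtain
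$$I\le\sum_i\mu(\mathcal C_i)\big((\mathbb EZ_i)\wedge a\big)+\gamma M\le\sum_i\mu(\mathcal C_i)\,\mathbb Eh\big((Z_i)_+\big)+\gamma M\le\int h(F)\,d\mu+\gamma M.$$
Letting $\gamma\to0$ proves (15). ∎
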